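# SECOND-ORDER NECESSARY CONDITIONS FOR SMOOTH PROBLEMS IN BANACH SPACES: SHARPNESS DEPENDS ON THE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a non-degenerate point the standard second-order necessary condition is known to be best possible: whenever it holds, a perturbation of higher order turns the point into a local minimizer. The known perturbation is a function of the norm and need not be differentiable. We ask whether the condition remains best possible among $C^2$ problems. For problems on a Banach space $X$ with finite dimensional objective and finite dimensional conic constraint, we prove that it does if and only if every continuous quadratic form on $X$ has a smooth cut-off property, which we call tameness. This holds for $L^p$, $1<p\le\infty$, and for $C(S)$. It fails for infinite dimensional $L^1$, and it holds for $W\times W^*$ exactly when $W$ is isomorphic to a Hilbert space. On $\mathbb R^3\times L^1(0,1)\times L^\infty(0,1)$ the standard condition is not best possible even for three scalar inequalities satisfying the Mangasarian–Fromovitz condition.

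**Key words.** Second-order optimality conditions, conic constraints, quadratic forms, smoothness of Banach spaces.

**AMS subject classifications.** 49K27, 90C48, 46B20

## 1. Introduction

We consider the problem

$$(P)\qquad L\text{-minimize } f(x)\quad\text{subject to}\quad g(x)\in K$$

near the origin of a real Banach space $X$. The mappings $f:X\to U$ and $g:X\to V$ are of class $C^2$ and vanish at $0$. The sets $L\subset U$ and $K\subset V$ are closed convex cones, with $\operatorname{int}L\ne\emptyset$ and $L\ne U$. Except in Lemma 4.1 and Example 4.1, the spaces $U$ and $V$ are finite dimensional. This covers mathematical programs with finitely many constraints. After the usual cone reduction [4, §3.4.4], it also covers second-order cone and semidefinite constraints.

Following Gfrerer [8], put $h=(f,g)$, $Y=U\times V$ and $C=(-L)\times K$. The origin is a *local weak minimizer* if no nearby feasible $x$ has $f(x)\in-\operatorname{int}L$. It is a *strict local minimizer* if $h(x)\notin C$ for all small $x\ne0$. We write

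$$A=h'(0),\qquad Q(x)=\tfrac12h''(0)(x,x),\qquad \Lambda=\{\lambda\in C^\circ: A^*\lambda=0,\ |\lambda|=1\}.$$

The origin is *non-degenerate* if $\operatorname{int}(AX-C)\neq\emptyset$. This is implied by Robinson's condition $g'(0)X-K=V$. The standard second-order necessary condition reads

$$\text{for every } z \text{ with } Az\in C \text{ there is } \lambda\in\Lambda \text{ with } \langle\lambda,Q(z)\rangle\ge0. \tag{1.1}$$

It goes back to [11], [9], [1]. For later extensions, paired with sufficient conditions, see [4], [5], [14], [2].

Gfrerer proved that the standard conditions cannot be improved at non-degenerate points; see [7] and [8, Theorem 2.2]. If the sufficient condition fails, some perturbation of higher order destroys minimality. If the necessary condition holds, some perturbation of higher order produces minimality. These two statements are not symmetric. The first perturbation is of class $C^2$ in every Banach space. The second has the form $\psi(\|x\|)y$ and, as pointed out in [8, §3], need not even be continuously differentiable. It may therefore lead out of the class of problems for which (1.1) is usually stated. We ask whether this can be avoided.

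**Definition 1.1.** *A mapping $r$ defined near $0$ is* flat *if it is of class $C^1$, $r(0)=0$ and $\|r'(x)\|=o(\|x\|)$. Problem (P) is* $C^2$-attainable *if there is a flat $C^2$ mapping $\delta h$ such that $0$ is a local weak minimizer when $h$ is replaced by $h+\delta h$.*

Thus $C^2$-attainability is the strongest necessary condition for $C^2$ problems that depends only on $h'(0)$ and $h''(0)$. The question is whether it coincides with (1.1) at non-degenerate points. We have not found this question in the literature.

The answer depends on $X$, but it is not decided by the smoothness of the norm. In §3 we show that (1.1) implies $C^2$-attainability at a non-degenerate point if the components of $Q$ are *tame*. By Grothendieck's theorem this is automatic on $C[0,1]$ and $L^\infty(0,1)$, although these spaces have no $C^1$ bump function. In §4 we attach to each quadratic form a problem that satisfies (1.1) and Robinson's condition, and that is $C^2$-attainable only if the form is tame. This characterizes the spaces on which (1.1) is best possible (Theorem 4.3). In §5 we give a counterexample with three scalar inequalities.

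The background on smooth functions comes from [3], [6], [12], [15]. Factorization of quadratic forms through Hilbert spaces was used in [10] for a different purpose, namely to write them as differences of nonnegative forms.

Finite dimensional image spaces carry Euclidean norms $|\cdot|$, and other products carry the maximum norm. The polar cone of $C$ is $C^\circ$. Quadratic forms are continuous. A *bump function* is a nonzero real function with bounded support. The letter $c$ denotes constants that may change from line to line.

## 2. Preliminaries

**Definition 2.1.** *A continuous seminorm $\nu$ on $X$ is* tame *if for every $\eta>0$ there is a $C^2$ function $b$ from the open unit ball to $[0,1]$, with bounded second derivative, such that*

$$b=1\ \text{ near } 0,\qquad b(x)=0\ \text{ whenever } \nu(x)\ge\eta .$$

*A quadratic form $q$ is* tame *if the seminorm $x\mapsto\|q'(x)\|$ is tame.*

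**Lemma 2.2.** *Tameness of seminorms is preserved under finite sums, positive multiples, passage to smaller seminorms, and composition with bounded linear operators. The norm of $L^p(\mu)$ is tame for $2\le p<\infty$. Semidefinite quadratic forms, and forms $q$ for which $q':X\to X^*$ has finite rank, are tame.*

*Proof.* For sums, multiply the cut-off functions. Multiples and smaller seminorms only change $\eta$. An operator can therefore be assumed to have norm at most one, and we compose it with $b$.

For $p\ge2$ the function $\|x\|_p^p$ is $C^2$, with derivatives bounded on the unit ball [3], [6, Chapter V]. Compose it with a cut-off function on $\mathbb R$. In particular Euclidean norms are tame, which settles forms of finite rank. For semidefinite $q$ the Cauchy–Schwarz inequality gives $\|q'(x)\|^2\le c|q(x)|$, so $b$ can be taken as a function of $q$. □

The next estimate is the martingale argument familiar from the theory of Banach spaces of type 2.

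**Lemma 2.3.** *Let $\Phi$ be a real $C^2$ function on an open ball, with $\|\Phi'\|,\|\Phi''\|\le H$. Let $\xi_1,\dots,\xi_n$ be independent random vectors with finitely many values, mean zero and $\|\xi_j\|\le\delta$. If the points $S_j=z+\xi_1+\dots+\xi_j$, $0\le j\le n$, always lie in the ball, then*

$$\mathbb E\,|\Phi(S_n)-\Phi(z)|\le H(\sqrt n\,\delta+n\delta^2).$$

*Proof.* By Taylor's formula, $\Phi(S_n)-\Phi(z)$ differs from $\sum_j\Phi'(S_{j-1})\xi_j$ by at most $Hn\delta^2$. The terms of this sum are orthogonal in $L^2$ and bounded by $H\delta$. □

We shall use the following bilinear form on $\ell^1\times\ell^1$. Enumerate the finitely supported sequences with entries in $\{0,\pm1\}$ as $\varepsilon^1,\varepsilon^2,\dots$ and put

$$\beta(y,z)=\sum_{i,j}y_i\,\varepsilon^i_j\,z_j,\qquad\text{so that}\qquad \sup_{\|y\|\le1}\beta(y,z)=\|z\|. \tag{2.1}$$

**Proposition 2.4.**

1. *Every quadratic form on $L^p(\mu)$, $1<p\le\infty$, or on $C(S)$, $S$ compact Hausdorff, is tame.*
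2. *Every space containing a complemented copy of $\ell^1$, in particular every infinite dimensional $L^1(\mu)$, carries a quadratic form that is not tame.*
3. *If $q(w,w^*)=\langle w^*,w\rangle$ is tame on $W\times W^*$, then the Banach space $W$ is isomorphic to a Hilbert space.*

*Proof.* 1. For $2\le p<\infty$ the norm of $X$ is tame. For $1<p\le2$ the norm of $X^*$ is tame, and we compose it with $q':X\to X^*$.

Grothendieck's theorem [13] states that for a bounded bilinear form $B$ on $C(S)$ there are probability measures $\mu_1,\mu_2$ with
$$|B(x,y)|\le c\|x\|_{L^2(\mu_1)}\|y\|_{L^2(\mu_2)}.$$
Hence $\|q'(x)\|\le c\|x\|_{L^2(\mu_1)}$, and Lemma 2.2 applies. Finally, $L^\infty(\mu)$ is isometric to a space $C(S)$.

2. Consider $q=\beta$ on $\ell^1\times\ell^1\cong\ell^1$, and let $\xi_j=\pm(0,e_j)/(2n)$ with independent fair signs. By (2.1), $\|q'(\xi_1+\dots+\xi_n)\|=1/2$. A cut-off function for $\eta=1/2$ would vanish at all these sums and equal one at $0$. This contradicts Lemma 2.3 for large $n$. If $\pi$ projects $X$ onto a copy of this space, then $q\circ\pi$ is not tame either, by Lemma 2.2 applied to the inclusion.

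3. Here $\|q'(x)\|\ge\|x\|$. A cut-off function for $\eta=1/2$, extended by zero, restricts to $C^2$ bump functions on $W$ and on $W^*$. By Meshkov's theorem [12], [6, Chapter V], a space with these two properties is isomorphic to a Hilbert space. □

## 3. Construction of smooth perturbations

Throughout this section the origin is non-degenerate and (1.1) holds. In particular $\Lambda\ne\emptyset$. Choose $e\in Y$ such that the cone $AX-C$ contains the closed unit ball around $e$. Then

$$\langle\lambda,e\rangle\ge1\qquad\text{for all }\lambda\in\Lambda .$$

Let $E\subset X$ be a finite dimensional subspace that $A$ maps bijectively onto $AX$. Define the linear operator of finite rank

$$\ell(x)=\big(Ax,\ Q'(x)|_E\big).$$

We first bound the required perturbation without using the norm of $x$. The estimate is in the spirit of those used for augmented Lagrangians.

**Lemma 3.1.** *For every $\epsilon>0$ there is $M$ such that, for all $x\in X$ and $\sigma>0$,*

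$$Ax+Q(x)+\sigma e\in C\quad\Longrightarrow\quad \sigma<\epsilon|\ell(x)|^2+M|Q(x)|^2 .$$

*Proof.* The inclusion gives

$$\sigma\le-\langle\lambda,Q(x)\rangle\qquad\text{for all }\lambda\in\Lambda. \tag{3.1}$$

Hence $0<\sigma\le|Q(x)|$ and $d(Ax,C)\le(1+|e|)|Q(x)|$.

Let $\gamma\in(0,1)$. By homogeneity and compactness of the unit sphere of $AX$, there is $M_\gamma$ with

$$d(a,C\cap AX)\le\gamma|a|+M_\gamma\, d(a,C)\qquad\text{for all } a\in AX .$$

So there is $w\in E$ with $A(x+w)\in C$ and $\|w\|\le c\gamma|\ell(x)|+cM_\gamma|Q(x)|$. Take $\lambda$ from (1.1) for $z=x+w$. By (3.1),

$$\sigma\le\langle\lambda,Q(x+w)-Q(x)\rangle\le c\big(|\ell(x)|\,\|w\|+\|w\|^2\big).$$

The constants $c$ do not depend on $\gamma$. Choosing $\gamma$ small and applying Young's inequality gives the estimate with a weak inequality. Since $Q(x)\ne0$, increasing $M$ makes it strict. □

**Theorem 3.2.** *Suppose that the origin is non-degenerate for (P) and that (1.1) holds.*

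1. *On every Banach space $X$ there is a flat $\delta h$ such that $0$ is a local weak minimizer for $h+\delta h$.*
2. *If the components of $Q$ are tame, then $\delta h$ can be chosen of class $C^2$.*

*If $X$ admits a bounded linear injection into a Hilbert space, then in both cases the minimizer can be made strict.*

*Proof.* Since $h-A-Q$ is flat and $C^2$, it suffices to find a suitable flat function $\rho$ and arrange $h+\delta h=A+Q+\rho e$.

Let $1\le M_1\le M_2\le\dots$ be constants from Lemma 3.1 for $\epsilon=2^{-k}$, $k=1,2,\dots$. Put

$$T(x)=(\ell(x),Q(x)),\qquad P_k(\tau)=2^{-k}|\tau_1|^2+M_k|\tau_2|^2,\qquad \gamma_k=2^{-k}/M_{k+1},$$

where $\tau=(\tau_1,\tau_2)$. Each function $P_k\circ T$ is a large enough perturbation, and its second derivative at $0$ is $O(2^{-k})$. We glue these functions together.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For numbers $\delta_k\in(0,1)$ to be chosen, with $\delta_{k+1}\le\delta_k\exp(-1/\gamma_k)$, let

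$$\chi_k(\tau)=\varphi\big(\gamma_k\log(|\tau|/\delta_k)\big),\qquad \chi_k(0)=1 .$$

Then $\chi_{k+1}\le\chi_k$ and $|\tau|\,\|\chi_k'\|+|\tau|^2\|\chi_k''\|\le c\gamma_k$. Consequently $D_k=\chi_k\,(P_{k+1}-P_k)$ is supported in $\{|\tau|\le\delta_k\}$, and

$$D_k'=\chi_k\,(P_{k+1}-P_k)'+O(2^{-k}|\tau|),\qquad D_k''=\chi_k\,(P_{k+1}-P_k)''+O(2^{-k}). \tag{3.2}$$

The constants here are independent of $k$ and $\delta_k$.

In case 1 put $b_k=1$. In case 2 the seminorm $\|Q'(\cdot)\|$ is tame by Lemma 2.2, and we take cut-off functions $b_k$ that vanish where $\|Q'(x)\|^2\ge\gamma_k$. Passing to products, we may assume $b_{k+1}\le b_k$. On the open unit ball define

$$\rho=P_1\circ T+\sum_{k\ge1}r_k,\qquad r_k=b_k\cdot(D_k\circ T). \tag{3.3}$$

In case 1, (3.2) gives $\|r_k'(x)\|\le c(2^{-k}+M_{k+1}\delta_k)\|x\|$. For small $\delta_k$ this yields

$$\|r_k'(x)\|\le c\,2^{-k}\|x\|. \tag{3.4}$$

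In case 2, the derivative $r_k''$ consists of $b_kD_k''(T)(T'\cdot,T'\cdot)$ and of terms containing a factor $D_k(T)$ or $D_k'(T)$. By (3.2), the first term has norm at most

$$c\,b_k(x)\big(2^{-k}+M_{k+1}\|Q'(x)\|^2\big)\le 2c\,2^{-k}.$$

The other terms are bounded by $c_k\delta_k$, where $c_k$ does not depend on $\delta_k$. For small $\delta_k$ we get $\|r_k''\|\le c2^{-k}$. Since $r_k(0)=0$ and $r_k'(0)=0$, (3.4) holds again.

Thus $\rho$ is $C^1$ in case 1 and $C^2$ in case 2. The sum in (3.3) up to $k=n$ equals $P_{n+1}\circ T$ near $0$. With (3.4) this gives
$$\limsup_{x\to0}\|\rho'(x)\|/\|x\|\le c2^{-n}$$
for every $n$. Hence $\rho$ is flat.

It remains to check minimality. Let $\eta_0=1$ and $\eta_k=b_k(x)\chi_k(T(x))$. If $T(x)\ne0$, this sequence is nonincreasing and eventually zero, so

$$\rho(x)=\sum_{k\ge1}(\eta_{k-1}-\eta_k)P_k(T(x))$$

is a finite convex combination. Therefore $\rho(x)\ge P_k(T(x))>0$ for some $k$, and Lemma 3.1 shows that $Ax+Q(x)+\rho(x)e\notin C$. If $T(x)=0$, the perturbed mapping vanishes at $x$, and $0\notin-\operatorname{int}L$. So $0$ is a local weak minimizer.

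If $J$ is an injection into a Hilbert space, add $\|Jx\|^4$ to $\rho$. Lemma 3.1 then excludes every $x\ne0$. □

*Remark.* In [8] the necessary condition is stated as

$$\liminf_{x\to0,\ \tau\to0_+}\|x\|^{-2}\,\hat d_C(h(x),A,\tau\|x\|)\ge0, \tag{3.5}$$

where, for a cone $C$,
$$\hat d_C(y,A,\kappa)=\sup\{\langle\lambda,y\rangle-\kappa\|A^*\lambda\|:\lambda\in C^\circ,\ |\lambda|=1\}.$$
At non-degenerate points of (P) this is equivalent to (1.1). Indeed, (3.5) is necessary for minimality under the smoothness assumption of [8], which flat perturbations preserve, and it is unaffected by terms $o(\|x\|^2)$. So (1.1) implies (3.5) by Theorem 3.2.

Conversely, if $Az\in C$ and $z\ne0$, take $x=tz$ and $\tau=\sqrt t$ in (3.5). The maximizing multipliers satisfy $\|A^*\lambda_t\|=O(\sqrt t)$, and any limit point satisfies (1.1). If there is no such $z$, then $AX-C\ne Y$, and $\Lambda\ne\emptyset$ by separation.

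## 4. The spaces on which the standard condition is best possible

All our counterexamples have the form

$$\min_{(u,x)}\ u\quad\text{subject to}\quad g_0(x)+uv_0\in K, \tag{4.1}$$

where $v_0\in\operatorname{int}K$ and $g_0$ is a continuous polynomial of degree at most two with $g_0(0)=0$. Such problems satisfy Robinson's condition.

**Lemma 4.1.** *Let $V$ be any Banach space. Suppose that a flat perturbation of (4.1) has a local minimizer at $0$. Then there is $\tilde g_0$ such that $\tilde g_0-g_0$ is flat and $\tilde g_0(x)\notin\operatorname{int}K$ for all small $x$. If the perturbation is $C^2$, so is $\tilde g_0$.*

*Proof.* Let $\tilde f,\tilde g$ be the perturbed data. The implicit function theorem gives a flat function $u(x)$, as smooth as the data, with $\tilde f(u(x),x)=0$. Put $\tilde g_0(x)=\tilde g(u(x),x)$. If this point belonged to $\operatorname{int}K$, a slight decrease of $u$ would give a feasible point with $\tilde f<0$. □

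We also use changes of coordinates that differ from the identity by a flat mapping. Their inverses are of the same kind, and they change $\tilde g_0$ only by a flat mapping.

For a quadratic form $q$ on a Banach space $Z$, consider on $\mathbb R^3\times Z$ the problem

$$(P_q)\qquad \min_{(u,s,y,z)} u\quad\text{subject to}\quad sy\le u,\qquad \begin{pmatrix}s+u&y\\ y&q(z)+u\end{pmatrix}\succeq0 .$$

It has the form (4.1). Every direction mapped into $C$ by $A$ has $u=y=0$. The sum of the objective and the first constraint function is $sy$, which has zero derivative at the origin and vanishes on these directions. Hence $(P_q)$ satisfies (1.1) for every $q$.

**Theorem 4.2.** *The problem $(P_q)$ is $C^2$-attainable if and only if $q$ is tame.*

*Proof.* Sufficiency follows from Theorem 3.2 and Lemma 2.2. For necessity we may assume that $q(z_+)>0$ for some $z_+$, since semidefinite forms are tame.

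Apply Lemma 4.1 and use the perturbed matrix entries corresponding to $s$ and $y$ as new coordinates. We obtain $C^2$ functions $F,G$ of $(s,y,z)$ such that $F-sy$ and $G-q(z)$ are flat and, near $0$,

$$s>0,\quad y^2<s\,G(s,y,z)\quad\Longrightarrow\quad F(s,y,z)\ge0. \tag{4.2}$$

For $p\in\mathbb R^2$ write $F_p=F(p,\cdot)$ and $G_p=G(p,\cdot)$. Letting $s\to0_+$ with $y=0$ shows that $F_0\ge0$ wherever $G_0>0$.

Let $\eta\in(0,1)$. Choose $t\in(0,1)$ and $H\ge1$ such that, on the ball of radius $3t$, (4.2) holds and

$$\|F''\|,\|G''\|\le H,\qquad \|G'\|\le1,\qquad \|G_0'(z)-q'(z)\|\le\kappa:=\eta t/4 .$$

Put $\theta=\kappa/(100H)$. For small $\sigma>0$ let $p=(\sigma,-\theta\sigma)$, and let $\Omega$ be the set of all $z$ with $\|z\|<2t$ and

$$0<G_0(z)<\sigma,\quad F_0(z)<\sigma G_0(z),\quad G_p(z)>-\theta^2\sigma,\quad F_p(z)<-\tfrac12\theta\sigma^2. \tag{4.3}$$

We claim that, if $\sigma$ is small enough,

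$$\|q'(z)\|\le\eta t/2\qquad\text{for all } z\in\Omega. \tag{4.4}$$

Otherwise there are $z\in\Omega$ and a unit vector $v$ with $G_0'(z)v>\kappa$. For $\alpha=G_0(z)/2$ we have $G_0(z-\alpha v)>0$, and hence $F_0(z-\alpha v)\ge0$. Taylor's formula gives

$$F_0'(z)v\le F_0(z)/\alpha+H\alpha/2\le3H\sigma .$$

It follows that $F_p'(z)v\le4H\sigma$. Also $G_p'(z)v\ge\kappa-H\sigma$.

Now move in the opposite direction, by $\alpha'=3\theta^2\sigma/\kappa$. Uniformly in $z$, for small $\sigma$,

$$G_p(z+\alpha'v)\ge2\theta^2\sigma-O(\sigma^2)>\theta^2\sigma,$$

whereas

$$F_p(z+\alpha'v)\le\theta\sigma^2\Big(-\frac12+\frac{12H\theta}{\kappa}+\frac{9H\theta^3}{2\kappa^2}\Big)<0 .$$

This contradicts (4.2) and proves (4.4).

Fix $\sigma$ so small that, in addition, the last two inequalities of (4.3) hold at $z=0$. This is possible because $G_p(0)=o(\sigma^2)$ and $F_p(0)=-\theta\sigma^2+o(\sigma^2)$. Since
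$$G_0(rz_+)=r^2q(z_+)+o(r^2),\qquad F_0(rz_+)=o(r^2),$$
the point $z_1=rz_+$ belongs to $\Omega$ for small $r>0$. We also require $\|z_1\|<t$ and $\|q'(z_1)\|<\eta t/2$.

Conditions (4.3) say that $\Phi=(G_0,F_0,G_p,F_p)$ takes its value in a certain open set $O\subset\mathbb R^4$. Choose a smooth $\varphi:\mathbb R^4\to[0,1]$ with compact support in $O$ and equal to $1$ near $\Phi(z_1)$. Then

$$b(z)=\varphi\big(\Phi(z_1+tz)\big),\qquad\|z\|<1,$$

is $C^2$, has bounded second derivative and equals $1$ near $0$. If $b(z)\neq0$, then (4.4) gives
$$t\|q'(z)\|\le\|q'(z_1+tz)\|+\|q'(z_1)\|<\eta t.$$
Hence $q$ is tame. □

We can now state the main result. Let $\mathcal S^2_+$ denote the cone of positive semidefinite $2\times2$ matrices.

**Theorem 4.3.** *For a Banach space $X$ the following statements are equivalent.*

1. *Every problem (P) on $X$ with $\dim Y<\infty$ that is non-degenerate at $0$ and satisfies (1.1) is $C^2$-attainable.*
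2. *The same holds for the problems with linear scalar objective, $K=\mathbb R_-\times\mathcal S^2_+$ and $g$ a polynomial of degree at most two that satisfy Robinson's condition and (1.1).*
3. *Every continuous quadratic form on $X$ is tame.*

*Proof.* Statement 3 implies 1 by Theorem 3.2, and 2 is a special case of 1.

Assume 2 and let $q$ be a quadratic form on $X$. By Lemma 2.2 we may assume $\dim X=\infty$. Let $\pi$ be a bounded projection onto a closed subspace $Z$ of codimension three. Since $X\cong\mathbb R^3\times Z$, Theorem 4.2 shows that $q|_Z$ is tame. Hence $q\circ\pi$ is tame. The derivative of $q-q\circ\pi$ has finite rank, so $q$ is tame by Lemma 2.2. □

Proposition 2.4 gives the following consequence.

**Corollary 4.4.** *The statements of Theorem 4.3 hold for $L^p(\mu)$, $1<p\le\infty$, and for $C(S)$. They fail for every infinite dimensional $L^1(\mu)$. They hold for $W\times W^*$ if and only if $W$ is isomorphic to a Hilbert space.*

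In particular the property is not inherited by products. It holds for $L^3(0,1)$ and for $L^{3/2}(0,1)$, but not for their product.

When $V$ is infinite dimensional, even the first part of Theorem 3.2 can fail. The nonsmooth perturbation in [8, Theorem 2.2] then cannot be replaced by any flat one.

**Example 4.1.** With $\beta$ from (2.1), consider on $\mathbb R^2\times\ell^1\times\ell^1$ the problem

$$\min_{(u,s,y,z)} u\quad\text{subject to}\quad\beta(y,z)\le u,\qquad\|y\|\le s^2+u .$$

It has the form (4.1) with $K=\mathbb R_-\times\{(r,y):\|y\|\le r\}$. Feasible points with $u\le0$ satisfy $u\ge-s^2\|z\|$. Adding the cube of the norm to the objective therefore makes $0$ a local minimizer, so (3.5) holds.

Suppose that a flat perturbation did the same. By Lemma 4.1 and a change of the coordinate $y$, there are $F,G$ such that $F-\beta(y,z)$ and $G-s^2$ are flat and $F\ge0$ wherever $\|y\|<G$. Choose $t$ such that this holds on the ball of radius $t$, together with $\|G'\|\le1$ and $\|\partial_yF-\beta(\cdot,z)\|\le t/4$.

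Let $\sigma>0$ be small, $t/2\le\|z\|<t$ and $G(\sigma,0,z)>\sigma^2/2$. Then $F(\sigma,y,z)\ge0$ for all $\|y\|\le\sigma^2/5$, and (2.1) yields $F(\sigma,0,z)\ge t\sigma^2/20$. Thus the inequalities

$$G(\sigma,0,z)>\sigma^2/2,\qquad F(\sigma,0,z)<t\sigma^2/20$$

never hold together for $t/2\le\|z\|<t$. For small $\sigma$ both hold at $z=0$. Composing with a cut-off function on $\mathbb R^2$ gives a $C^1$ bump function on $\ell^1$. No such function exists [3], [6, Chapter II].

## 5. The scalar mathematical programming problem

By Theorem 3.2, condition (1.1) is best possible for $C^2$ programs with finitely many inequalities and finitely many regular equalities, provided the Hessians are tame. The proof of Theorem 4.2 used the curvature of $\mathcal S^2_+$, so one might expect tameness to be superfluous for polyhedral cones. We show that it cannot simply be dropped. Let

$$Z=L^1(0,1)\times L^\infty(0,1),\qquad q(a,b)=\int_0^1ab .$$

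**Lemma 5.1.** *Let $F,G$ be $C^2$ functions near $0\in Z$ such that $F$ and $G-q$ are flat and $F\ge0$ wherever $G>0$. Then there are a constant $c_0>0$ and a sequence $z_n\to0$ with*

$$G(z_n)>0,\qquad F(z_n)\le c_0\,G(z_n)^2 .$$

*Proof.* Choose $t\in(0,1)$ and $H\ge1$ such that, on the ball of radius $7t$, the sign condition holds, the first and second derivatives of $F$ and $G$ are bounded by $H$, and

$$\|G'(z)-q'(z)\|\le\|z\|/12 .$$

Put $c_1=12H/t^2$, and on $\{G>0\}$ let

$$R=F/G,\qquad W=R-c_1G .$$

Let $N$ be an integer so large that $m=t/N$ satisfies $(1+c_1)m^2\le1/4$. We shall find $z$ with

$$\|z\|\le3m,\qquad G(z)\ge m^2/8,\qquad W(z)<m^2. \tag{5.1}$$

Then $F(z)\le(8+c_1)G(z)^2$, and letting $N\to\infty$ proves the lemma.

For a set $I\subset(0,1)$ of measure $|I|>0$, put $p_I=(m\mathbf 1_I/|I|,\,0)$. Note that $\|p_I\|=m$.

*Step 1.* Let $z=(a,b)$ with $\|z\|\le3m$, let $|I|>0$ and let $\epsilon>0$. We claim that there are disjoint sets $I_1,\dots,I_N\subset I$ of positive measure such that

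$$z_k=z-p_I+p_{I_k},\qquad \hat z=z+\sum_{k=1}^N(p_{I_k}-p_I),\qquad v_k=(0,\mathbf 1_{I_k})$$

satisfy, for $\Phi=F,G$ and all $k$,

$$|\Phi(z_k)-\Phi(z)|+|\Phi(\hat z)-\Phi(z)|+|(\Phi'(\hat z)-\Phi'(z_k))v_k|+|q'(z_k)v_k-m|\le\epsilon. \tag{5.2}$$

Divide $I$ into $d$ cells of equal measure. Choose cells $J_{kj}$, $1\le k\le N$, $1\le j\le n$, independently and uniformly. The vectors $\xi_{kj}=(p_{J_{kj}}-p_I)/n$ have mean zero and norm at most $2m/n$. Define

$$I_k=\bigcup_jJ_{kj},\qquad z_k=z+\sum_j\xi_{kj},\qquad\hat z=z+\sum_{k,j}\xi_{kj}.$$

When the chosen cells are distinct, these points have the form required above. All partial sums starting from $z$ have norm at most $5t$.

Fix $\alpha\in(0,t]$ with $H\alpha\le\epsilon/4$. By Lemma 2.3, the differences

$$\Phi(z_k)-\Phi(z),\qquad\Phi(\hat z)-\Phi(z),\qquad\Phi(\hat z+\alpha v_k)-\Phi(z_k+\alpha v_k)$$

tend to zero in probability as $n\to\infty$, uniformly in $d$. For the last difference, apply the lemma conditionally on $J_{k1},\dots,J_{kn}$, which determine $z_k$ and $v_k$. Comparing derivatives with difference quotients of step $\alpha$, we find that for large $n$ the first three terms of (5.2) sum to at most $\epsilon/2$, for all $k$ and both $\Phi$, with probability at least $1/2$.

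Fix such an $n$ and let $d\to\infty$. The cells are distinct with probability tending to one. On this event,

$$q'(z_k)v_k-m=\int_{I_k}\big(a-m/|I|\big),$$

which tends to zero uniformly because $|I_k|\le n/d$. This proves the claim.

*Step 2.* Call $(z,I)$ *admissible* if

$$\|z-p_I\|\le2m,\qquad0<G(z)\le m^2,\qquad W(z)<m^2 .$$

For such a pair, $\|z\|\le3m$, $\|z_k\|\le3m$ and $0\le R(z)\le1/4$. We claim that for every sufficiently small $\epsilon$ some index $k$ in Step 1 satisfies

$$m/2\le G'(z_k)v_k\le2m,\qquad W'(z_k)v_k\le-m. \tag{5.3}$$

The first part holds for all $k$, since $|G'(z_k)v_k-m|\le m/4+\epsilon$.

The sets $I_k$ are disjoint, so $v=\sum_kv_k$ has norm one. For small $\epsilon$, (5.2) gives

$$G'(\hat z)v\ge Nm/2=t/2,\qquad0<G(\hat z)\le2m^2\le\frac{t^2}{16H},\qquad0\le R(\hat z)\le1 .$$

The function $\alpha\mapsto G(\hat z-\alpha v)$ has derivative at most $-t/4$ on $[0,t/(4H)]$. It therefore has a first zero $\alpha\le4G(\hat z)/t$, and $F(\hat z-\alpha v)\ge0$ by continuity.

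The function $\Psi=F-R(\hat z)G$ vanishes at $\hat z$, is nonnegative at $\hat z-\alpha v$, and satisfies $\|\Psi''\|\le2H$. Hence $\Psi'(\hat z)v\le H\alpha$, and

$$W'(\hat z)v=\frac{\Psi'(\hat z)v}{G(\hat z)}-c_1G'(\hat z)v\le\frac{4H}t-\frac{6H}t=-\frac{2H}t .$$

So $W'(\hat z)v_k\le-2H/(tN)\le-2m$ for some $k$. For small $\epsilon$, (5.2) now yields (5.3).

*Step 3.* Let $z=\mu(\mathbf 1,\mathbf 1)$ with $0<\mu\le m$. For small $\mu$ we have $0<G(z)<m^2/8$ and $W(z)<m^2$. Step 1 with $I=(0,1)$ then produces an admissible pair $(z^0,I^0)=(z_1,I_1)$ with

$$\|z^0-p_{I^0}\|\le m,\qquad \gamma:=G(z^0)\in(0,m^2/8).$$

On the part of our ball where $G>\gamma/2$, the second derivative of $W$ is bounded. Hence there is a fixed $\tau\in(0,m/8]$ such that (5.3) and $G(z_k)\ge3\gamma/4$ imply

$$W(z_k+\tau v_k)\le W(z_k),\qquad m\tau/3\le G(z_k+\tau v_k)-G(z_k)\le3m\tau .$$

Starting from $(z^0,I^0)$, and as long as $G(z)<m^2/8$, replace the current pair $(z,I)$ by $(z_k+\tau v_k,I_k)$, with $k$ from Step 2. Each time choose $\epsilon$ so small that also $W(z_k)<m^2$ and $\epsilon\le\min\{\gamma/4,\,m\tau/12\}$.

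Each replacement preserves $W<m^2$ and increases $G$ by an amount between $m\tau/4$ and $m^2/2$. It changes $z-p_I$ by a vector of norm $\tau$. If a $j$-th replacement takes place, then $(j-1)m\tau/4<m^2/8$, so $j\tau\le m$. Thus all pairs are admissible, and the procedure stops at a point satisfying (5.1). □

**Theorem 5.2.** *The problem*

$$\min\ u\quad\text{subject to}\quad sy\le u,\qquad y-\int_0^1ab\le u,\qquad -y-\int_0^1ab\le u$$

*in the variables $(u,s,y,a,b)\in\mathbb R^3\times L^1(0,1)\times L^\infty(0,1)$ satisfies the Mangasarian–Fromovitz condition and (1.1) at the origin. Nevertheless, the origin is not a local minimizer of any $C^2$ problem whose objective and constraints have the same values and the same first and second derivatives there.*

*Proof.* The problem has the form (4.1), and (1.1) is verified exactly as for $(P_q)$. Suppose that it is $C^2$-attainable.

Apply Lemma 4.1. Take half the difference of the last two components of $\tilde g_0$ as the new coordinate $y$, and call half their sum $-G$. Let $F$ be the first component. Then $F-sy$ and $G-q(z)$ are flat $C^2$ functions of $(s,y,z)\in\mathbb R^2\times Z$, and near $0$

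$$|y|<G(s,y,z)\quad\Longrightarrow\quad F(s,y,z)\ge0. \tag{5.4}$$

Lemma 5.1, applied at $s=y=0$, gives $z_n\to0$ with

$$\gamma_n:=G(0,0,z_n)>0,\qquad F(0,0,z_n)\le c_0\gamma_n^2 .$$

Put $p_n=\gamma_n(2c_0+2,\,-1/2)\in\mathbb R^2$. Since $G'(0)=0$ and $G'$ is continuous, $G(\pm p_n,z_n)=\gamma_n+o(\gamma_n)$. So (5.4) gives $F(\pm p_n,z_n)\ge0$ for large $n$. On the other hand, continuity of $F''$ at $0$ gives

$$F(p_n,z_n)+F(-p_n,z_n)=2F(0,0,z_n)-(2c_0+2)\gamma_n^2+o(\gamma_n^2)\le-2\gamma_n^2+o(\gamma_n^2),$$

a contradiction. □

The space in Theorem 5.2 is isomorphic to $W^{1,1}(0,1)\times L^\infty(0,1)$, a customary space of states and controls. By the first part of Theorem 3.2, the same derivatives do occur at a local minimizer of a $C^1$ problem that is twice Fréchet differentiable at the origin. On this space, therefore, first and second derivatives at a single point can rule out optimality for $C^2$ data in cases where they cannot for data that are twice differentiable only at that point.

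Theorem 4.3 characterizes the spaces for the whole class of finite dimensional cones. We have no such characterization for polyhedral cones alone. In particular, we do not know whether an example like that of Theorem 5.2 exists on $\ell^1$.
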